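# EVENT-DRIVEN STOCHASTIC APPROXIMATION WITH A CONTINUUM OF SOURCES

Claude

*Autonomous unpublished manuscript*

Borkar, Sahasrabudhe and Vardhan remove the sampling bias of an event-driven Robbins-Monro iteration by keeping a counter for each of finitely many sources, which report independently at fixed rates. We let the sources form an arbitrary Polish space, so that none need report twice, and we let their unknown sampling law vary with time and with the iterates. Under Lipschitz, noise, step-size and timing conditions, one explicit weighting of the steps makes bounded iterates converge almost surely to an internally chain transitive set of the unbiased o.d.e., provided that the sampling laws cover the population in a suitable sense.

For drifts continuous in the source, our coverage condition is necessary for any algorithm. For measurable drifts, our conditions are necessary when the sampling laws form a compact family in total variation, or a rearrangement-invariant family of densities with respect to a nonatomic target. With step-sizes $O(1/n)$ we also treat stationary ergodic sampling for continuous drifts. For a nonatomic target, no algorithm extends this last result to measurable drifts.

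**Key words** : Stochastic approximation; asynchronous computation; sampling bias; iterate-dependent sampling; o.d.e. limit; covariate shift

## 1. Introduction

To locate a zero of $h:\mathbb R^d\to\mathbb R^d$ from noisy evaluations, the method of Robbins and Monro [14] uses the recursion
$$x(n+1)=x(n)+a(n)[h(x(n))+M(n+1)].$$
Under standard hypotheses, its bounded sample paths approach an internally chain transitive set of the ordinary differential equation (o.d.e.)
$$\dot x(t)=h(x(t));\tag{1}$$
see [2]. Separate processors may update the components at unequal rates. Borkar [3] showed that (1) can still be recovered if each processor indexes its step-size by its own number of updates.

Following [7], Borkar, Sahasrabudhe and Vardhan [5] applied this device within each component. There $h_i=\sum_{j\in\mathcal N(i)}h_{ij}$ is a finite sum of Lipschitz functions, and $h_{ij}$ is observed only when source $j$ reports to processor $i$. Let $\xi_{ij}(n)\in\{0,1\}$ indicate such a report, and put $\nu(i,j,n)=\sum_{m=1}^n\xi_{ij}(m)$. A report at time $n+1$ receives the step-size $a(\nu(i,j,n))$. It is evaluated at
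$$\hat x^i(n)=\big(x_1(n-\tau_{1i}(n)),\dots,x_d(n-\tau_{di}(n))\big),$$
where the $\tau_{ki}(n)\in\{0,\dots,n\}$ are delays.

***Theorem* 1.1** ([5]) — *Let the $\xi_{ij}(n)$ be independent with means $p_{ij}>0$. Let $a(n)$ be eventually nonincreasing, with $\sum a(n)=\infty$ and $na(n)$ slowly varying. Suppose that the noise satisfies (B2) below and that, almost surely, $\tau_{ki}(n)/n\to0$, $a(n)\tau_{ki}(n)\to0$ and the iterates are bounded. Then $x(n)$ converges almost surely to a compact connected internally chain transitive invariant set of (1).*

We have amended the step-size hypothesis, because Remark 2.2 shows that the one printed in [5] is insufficient. The three sequences proposed there, $1/n$, $1/(n\log n)$ and $(\log n)/n$, all qualify.

Later work has relaxed the assumptions on arrivals. Yu, Wan and Sutton [19] prove stability and convergence for local clocks under general noise and possibly Markovian schedules. In federated learning, sampling bias has been corrected for unknown [17], Markovian [16] and nonstationary [18] participation. All these results concern finitely many components or clients, each of which returns again and again.

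Samples from a continuous population are reweighted in the literature on covariate shift. Examples are nearest neighbour weights for independent samples [10, 11, 13] and kernel weights for dependent samples with a bounded density ratio [20]. Those methods treat a batch drawn from a fixed law.

We consider an arbitrary population whose sampling law may react to the iteration. Call each pair $(i,j)$ a *channel*, and number its reports $r=0,1,\dots$. Report $r$ carries a *mark* $Z_{ij}(r)$ in a Polish space $\mathcal S$, identifying its source. The desired drift is
$$h_i(x)=\sum_{j\in\mathcal N(i)}\int H_{ij}(x,z)\,\mu_{ij}(dz),\tag{2}$$
where the $\mu_{ij}$ are prescribed probability measures. The law of the marks is unknown. For instance, a platform may wish to optimize an average over all locations in a city, while passing users report from locations that depend on its current prices. If no location is ever repeated, a counter for each source conveys nothing.

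Our iteration is
$$x_i(n+1)=x_i(n)+\sum_{j\in\mathcal N(i)}\xi_{ij}(n+1)\,a(\nu)\,w_{ij}(\nu)\Big[H_{ij}\big(\hat x^i(n),Z_{ij}(\nu)\big)+M_{ij}(n+1)\Big],\tag{3}$$
where $\nu$ stands for $\nu(i,j,n)$. To define the weights, fix a channel and drop its indices. Take the metric on $\mathcal S$ to be bounded by 1. Choose successively finer finite Borel partitions $\mathcal P_m$ such that
$$|\mathcal P_m|=o(m),\qquad \sum_{C\in\mathcal P_m}\mu(C)\operatorname{diam}C\to0.\tag{4}$$
The partition generated by the first $\lfloor\frac12\log_2m\rfloor$ sets of a countable base will do. Put $J_m=\lceil\log(m+1)\rceil$ and proceed as follows.

1. Divide the reports into consecutive blocks $I_1,I_2,\dots$ with $|I_m|=m$.
2. At the start of block $m$, open *account* $m$ by depositing $m\mu(C)$ in each cell $C\in\mathcal P_m$.
3. For $0\le k\le J_m$, a report in block $m+k$ with mark $z$ has access to those cells $C$ of account $m$ for which $\operatorname{dist}(z,C)\le k/J_m$. It withdraws from them, in a fixed order, until it has taken one unit or they are all empty.
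4. The weight $w(r)$ is the total that report $r$ withdraws from all accounts.

The rule uses only $\mu$ and the marks seen so far on the channel. If $\mathcal S$ is a single point, then $w\equiv1$ and (3) is the iteration of [5].

The accounts resemble the deficit counters of packet scheduling [15] and the compensation for missed rounds in [18]. Assigning target mass to nearby observations is the idea behind [10, 11, 13]. What we add is the combination of a growing radius with a cap on withdrawals. The radius handles continuous drifts, and the cap handles measurable ones.

Define
$$A(r)=\sum_{u<r}a(u),\qquad t_{ij}(n)=A(\nu(i,j,n)).$$
Let $t(n)$ be the average of the $t_{ij}(n)$ over the channels, and let $W(n,T)=\{n'\ge n:t(n')\le t(n)+T\}$. Our standing assumptions are these.

- **(B1)** Each $H_{ij}$ is Borel and is Lipschitz in $x$ uniformly in $z$, and $H_{ij}(0,\cdot)$ is bounded.
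- **(B2)** There is a filtration $\{\mathcal F_n\}$ for which $x(n)$, $M_{ij}(n)$, $\tau_{ki}(n)$, $\xi_{ij}(n+1)$ and the marks used to compute $x(n+1)$ are $\mathcal F_n$-measurable. For a constant $K_0$,
$$E[M_{ij}(n+1)|\mathcal F_n]=0,\qquad E[M_{ij}(n+1)^2|\mathcal F_n]\le K_0\Big(1+\max_{l\le n}\|x(l)\|^2\Big).$$
- **(B3)** The $a(n)$ are positive and eventually nonincreasing, $\sum a(n)=\infty$, and $a(n)=O(n^{-\gamma})$ for some $\gamma>1/2$.
- **(B4)** We have $t(n)\to\infty$ and $t(n)-t(n-\tau_{ki}(n))\to0$. For every channel and every $T>0$,
$$\sup_{n'\in W(n,T)}\big|t_{ij}(n')-t_{ij}(n)-(t(n')-t(n))\big|\to0.$$

Condition (B4) concerns only timing. It expresses the equalization of local clocks used in [3, 5, 19], together with the delay condition of [12]. Lemma 2.4 verifies it in the setting of Theorem 1.1.

Section 2 gives conditions on the marks under which (3) follows (1). Section 3 examines their necessity.

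## 2. Convergence Analysis

We begin with one channel and omit its indices. Let $\{\mathcal G_r\}_{r\in\mathbb Z}$ be any filtration for which $Z(r)$ is $\mathcal G_r$-measurable. It may contain the iterates. For $g\ge1$, let $Q_{r,g}$ be the conditional law of $Z(r)$ given $\mathcal G_{r-g}$.

Let $\mathcal Q$ be a nonempty, nonrandom family of probability measures on $\mathcal S$. The marks are *drawn from* $\mathcal Q$ if, for some $g$, we have $Q_{r,g}\in\mathcal Q$ for all large $r$. They are drawn from $\mathcal Q$ *on average* if
$$\inf_g\limsup_{N\to\infty}\frac1N\sum_{r<N}\Delta_{r,g}=0,\qquad \Delta_{r,g}:=\inf_{Q\in\mathcal Q}\sup_F|Q_{r,g}(F)-Q(F)|.$$
Here and below, $F$ denotes a Borel set. These conditions, (B4) and boundedness of the iterates are properties of a sample path. Our conclusions hold for almost every path with the assumed properties.

Consider the following conditions on $\mathcal Q$.

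- **(Q1)** $\inf_{Q\in\mathcal Q}Q(O)>0$ for every open $O$ with $\mu(O)>0$.
- **(Q2)** $\inf\{Q(F):Q\in\mathcal Q,\ \mu(F)\ge\epsilon\}>0$ for every $\epsilon\in(0,1)$.
- **(Q3)** For some probability measure $\lambda$, $\sup\{Q(F):Q\in\mathcal Q,\ \lambda(F)\le\delta\}\to0$ as $\delta\downarrow0$.

Clearly (Q2) implies (Q1). Conditions like (Q3) are used to handle measurable functions in online learning [6, 8].

We treat three cases, each with its own class of *admissible* functions on $\mathcal S$.

- **(C1)** The marks are drawn, possibly on average, from a family satisfying (Q1). The admissible functions are the bounded Borel functions that are continuous $\mu$-a.e.
- **(C2)** The marks are drawn, possibly on average, from a family satisfying (Q2) and (Q3). All bounded Borel functions are admissible.
- **(C3)** The marks are stationary and ergodic with marginal $P$, and $\mathcal Q=\{P\}$ satisfies (Q1). The admissible functions are those of (C1).

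Call the channel *averaged* if it uses (C3) or the qualification "on average". For an averaged channel, "for most $m$" will mean outside a set of density zero. Otherwise it will mean outside a finite set.

In either sense, if a property holds for most $m$, then it holds at $m+\ell_m$ for most $m$, provided that the integers $\ell_m\ge0$ are nondecreasing and $O(\log m)$. This is because $m\mapsto m+\ell_m$ is injective and eventually at most $2m$.

Write $N_m(F)$ for the number of reports in $I_m$ with mark in $F$.

*Lemma* 2.1 — Let $\eta>0$, and let $\mathcal E_m$ be nonrandom finite families of Borel sets with $\log|\mathcal E_m|=o(m)$. In case (C3), assume that $\mathcal E_m$ does not depend on $m$. Almost surely, for most $m$,
$$\inf_{Q\in\mathcal Q}Q(F)-\eta\le\frac{N_m(F)}m\le\sup_{Q\in\mathcal Q}Q(F)+\eta\qquad\text{for all }F\in\mathcal E_m.\tag{5}$$

PROOF : Consider (C1) and (C2). Along each residue class modulo $g$, the variables $1_F(Z(r))-Q_{r,g}(F)$ are martingale differences bounded by 1. Azuma's inequality gives
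$$\Pr\Big(\Big|N_m(F)-\sum_{r\in I_m}Q_{r,g}(F)\Big|>\frac{\eta m}2\Big)\le2g\exp\Big(-\frac{\eta^2m}{8g^2}\Big).$$
This is summable over $F\in\mathcal E_m$ and $m$. Hence almost surely, for every $g$, each sufficiently large $m$ that violates (5) has $\sum_{r\in I_m}\Delta_{r,g}\ge\eta m/2$.

If the marks are drawn from $\mathcal Q$, there are thus finitely many violations. If they are drawn on average, the sum of the violating $m\le L$ is $o(L^2)$, so their number is $o(L)$.

In case (C3), put
$$X_\ell(r)=\Big|\frac1\ell\sum_{u=r}^{r+\ell-1}1_F(Z(u))-P(F)\Big|.$$
Then $|N_m(F)-mP(F)|\le\ell+\sum_{r\in I_m}X_\ell(r)$. By the ergodic theorem,
$$\limsup_{L\to\infty}\frac2{L^2}\sum_{m\le L}|N_m(F)-mP(F)|\le EX_\ell(0)\quad\text{a.s.},$$
and the right side tends to zero as $\ell\to\infty$. Again the violations have density zero. □

Account $m$ is empty by the end of block $m+J_m$, since that block has at least $m$ reports and each has access to every cell. Let $w_m(r)\in[0,1]$ be the amount that report $r$ takes from account $m$. Then
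$$\mu_m:=\frac1m\sum_rw_m(r)\,\delta_{Z(r)}$$
is a probability measure. A report in $I_m$ can draw only on accounts $m-J_m,\dots,m$, so
$$w(r)\le J_m+1=O(\log r).\tag{6}$$

Write $\mu(f)=\int f\,d\mu$. The next lemma is the central step.

*Lemma* 2.2 — Let $f$ be admissible. Almost surely, for every $\epsilon>0$, we have $|\mu_m(f)-\mu(f)|\le\epsilon$ for most $m$.

PROOF : We use the following observation twice. If a report has access to a cell of account $m$ that remains nonempty afterwards, then that report has taken a full unit from the account. At most $m$ reports can do this.

*Step 1: Lipschitz functions.* Let $f$ be 1-Lipschitz, and let $0<\epsilon<1/3$. By separability there are open sets $O_1,\dots,O_q$, each of diameter at most $\epsilon$ and positive $\mu$-measure, whose union has measure greater than $1-\epsilon$. By (Q1) and Lemma 2.1, there is a $\delta>0$ such that, for most $m$, $N_m(O_s)\ge\delta m$ for all $s$.

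Fix an integer $K>1/\delta$, and consider the $K$ consecutive blocks beginning with block $m+\lceil\epsilon J_m\rceil$. For most $m$, they contain more than $m$ marks in each $O_s$, and their indices are at most $m+2\epsilon J_m$.

A cell $C\in\mathcal P_m$ that meets $O_s$ is accessible to every report in these blocks with mark in $O_s$. By the observation, it is empty when they end. Its entire deposit therefore goes to marks within distance $2\epsilon$ of $C$. The cells that meet no $O_s$ have total measure less than $\epsilon$, and all distances are at most 1. Hence, for most $m$,
$$|\mu_m(f)-\mu(f)|\le\sum_{C\in\mathcal P_m}\mu(C)\operatorname{diam}C+3\epsilon.$$
By (4) and scaling, the lemma holds for all Lipschitz functions.

*Step 2: functions continuous $\mu$-a.e.* The Lipschitz functions
$$f_k^-(z)=\inf_{z'}[f(z')+k\operatorname{dist}(z,z')],\qquad f_k^+(z)=\sup_{z'}[f(z')-k\operatorname{dist}(z,z')]$$
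satisfy $f_k^-\le f\le f_k^+$. They converge boundedly to $f$ at its continuity points, so $\mu(f_k^+-f_k^-)\to0$. Applying Step 1 to them settles (C1) and (C3).

*Step 3: Borel functions in case (C2).* We may assume $0\le f\le1$. Fix $\epsilon\in(0,1)$, let $2\delta$ be the infimum in (Q2), and fix an integer $K>1/\delta$. Apply Lemma 2.1 with $\eta=\delta$, taking for $\mathcal E_m$ all unions of cells of $\mathcal P_m$. This is allowed by (4), and these families increase with $m$. Thus, for most $m$, every $F\in\mathcal E_m$ with $\mu(F)\ge\epsilon$ receives more than $m$ marks in blocks $m,\dots,m+K-1$.

Take $m$ also so large that $J_m\ge K$. Let $F$ be the union of the cells of account $m$ that are nonempty after these blocks. A report always has access to the cell containing its mark, so the observation shows that $F$ received at most $m$ marks. Consequently $\mu(F)<\epsilon$, and less than $\epsilon m$ remains in the account. Since $w_m(r)\le1$, it follows that, for most $m$,
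$$\mu_m(G)\le\epsilon+\frac1m\sum_{l=m}^{m+K-1}N_l(G)\qquad\text{for every Borel }G.\tag{7}$$

Now apply Lusin's theorem to $\lambda+\mu$, followed by Tietze's extension theorem. By (Q3), we obtain a continuous $\tilde f:\mathcal S\to[0,1]$ such that $G=\{f\ne\tilde f\}$ satisfies
$$\mu(G)\le\epsilon,\qquad\sup_{Q\in\mathcal Q}Q(G)\le\epsilon/K.$$
Lemma 2.1 gives $N_l(G)\le2\epsilon l/K$ for most $l$. Then (7) gives $\mu_m(G)\le5\epsilon$ for most $m$, and so
$$|\mu_m(f)-\mu(f)|\le|\mu_m(\tilde f)-\mu(\tilde f)|+6\epsilon.$$
Step 2 applies to $\tilde f$. Taking $\epsilon$ rational throughout, we have discarded only countably many null sets. □

We convert this into a condition of Kushner-Clark type [9].

*Lemma* 2.3 — Assume (B3), with $a(n)=O(1/n)$ if the channel is averaged. Let $f$ be admissible. Almost surely, for every $T>0$,
$$\sup_{r'\ge r:\ A(r')\le A(r)+T}\ \Big|\sum_{u=r}^{r'-1}a(u)\big[w(u)f(Z(u))-\mu(f)\big]\Big|\to0\qquad(r\to\infty).$$

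PROOF : For $u\in I_m$, put $e(u)=\mu_m(f)-\mu(f)$. Define
$$D(r)=\sum_{u<r}\big[w(u)f(Z(u))-\mu(f)-e(u)\big].$$
If $r\in I_m$, every account $l<m-J_m$ has been emptied before report $r$. Its contribution $l\mu_l(f)$ cancels the terms subtracted over $I_l$. The remaining accounts and blocks contribute $O(mJ_m)$. Thus $D(r)=O(r^\beta)$ for any $\beta\in(1/2,\gamma)$.

By (B3), $a(r)r^\beta\to0$ and $\sum a(r)r^{\beta-1}<\infty$. Since $a$ is eventually nonincreasing, summation by parts shows that $\sum a(u)[D(u+1)-D(u)]$ converges.

It remains to bound $\sum_{u=r}^{r'-1}a(u)|e(u)|$. If the channel is not averaged, Lemma 2.2 gives $e(u)\to0$, which suffices. Otherwise it gives $\sum_{u<r}|e(u)|=o(r)$, because $e$ is bounded. For any $\epsilon>0$ and large $r$, summation by parts then yields
$$\sum_{u=r}^{r'-1}a(u)|e(u)|\le\epsilon\,[ra(r)+T].$$
Since $ra(r)$ is bounded, the claim follows. □

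Let $\Phi$ be the flow of (1), with $h$ given by (2). A compact invariant set $\mathcal A$ is *internally chain transitive* if the following holds for all $y,y'\in\mathcal A$ and $\epsilon,T>0$: there are points $y=y_0,\dots,y_k=y'$ in $\mathcal A$, with $k\ge1$, and times $s_l\ge T$ such that $\|\Phi_{s_l}(y_l)-y_{l+1}\|<\epsilon$ for $l<k$.

We use the limit set theorem of Benaïm and Hirsch [2, Theorem 5.7]. It says that if $\bar x:[0,\infty)\to\mathbb R^d$ is bounded and continuous, and
$$\lim_{t\to\infty}\sup_{0\le s\le T}\|\bar x(t+s)-\Phi_s(\bar x(t))\|=0\quad\text{for every }T>0,\tag{8}$$
then the limit set of $\bar x$ is internally chain transitive. We can now prove the main theorem.

***Theorem* 2.1** — *Assume (B1)-(B4). Suppose that each channel falls under one of (C1)-(C3), with $H_{ij}(y,\cdot)$ admissible for every $y$. If some channel is averaged, suppose also that $a(n)=O(1/n)$. Then, almost surely on $\{\sup_n\|x(n)\|<\infty\}$, the iterates (3) converge to a nonempty compact connected internally chain transitive invariant set of (1), with $h$ given by (2).*

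PROOF : The increments of $t(n)$ are bounded, so (B4) forces every counter to tend to infinity. Hence $t(n+1)-t(n)\to0$. Put
$$b_{ij}(n)=\xi_{ij}(n+1)a(\nu)w_{ij}(\nu),\qquad\zeta_{ij}(n)=Z_{ij}(\nu),\qquad\nu=\nu(i,j,n).$$
Below, $o(1)$ refers to $n\to\infty$, uniformly in $n'\in W(n,T)$ for each fixed $T$. Lemma 2.3 and (B4) give
$$\sum_{l=n}^{n'-1}b_{ij}(l)f(\zeta_{ij}(l))=(t(n')-t(n))\,\mu_{ij}(f)+o(1).\tag{9}$$
Almost surely this holds simultaneously for $f=1$ and for $f=H_{ij}(y,\cdot)$ with $y\in\mathbb Q^d$. By finite rational nets, (B1) and the case $f=1$, it then holds for $H_{ij}(y,\cdot)$ uniformly over $y$ in bounded sets.

By (6) and (B3), $\sum_nb_{ij}(n)^2$ is bounded by a constant. The martingale convergence theorem and (B2) therefore show that $\sum_nb_{ij}(n)M_{ij}(n+1)$ converges on almost every bounded path.

Fix a bounded path with these properties. The constants below may depend on it. From (9) with $f=1$,
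$$\|x(n')-x(n)\|\le c\,(t(n')-t(n))+o(1).\tag{10}$$
By (B4), $n-\tau_{ki}(n)\to\infty$. Applying (10) between that time and $n$ gives $\|\hat x^i(n)-x(n)\|\to0$.

Let $0<\delta<1$ and $n'\in W(n,2\delta)$. Sum (3) from $n$ to $n'-1$, and replace every $\hat x^i(l)$ by $x(n)$. By (B1), (9) and (10), the error is at most $c_1\delta^2+o(1)$. Now use (9) with $y=x(n)$, together with $\Phi_s(y)=y+sh(y)+O(s^2)$. This gives
$$\|x(n')-\Phi_{t(n')-t(n)}(x(n))\|\le c_2\delta^2+o(1),$$
with $c_2$ independent of $\delta$.

For large $n$ and any $n'\in W(n,T)$, the interval from $n$ to $n'$ splits into at most $T/\delta+1$ such pieces. The maps $\Phi_s$, $0\le s\le T$, have a common Lipschitz constant. Adding the errors and letting $\delta\downarrow0$, we obtain
$$\sup_{n'\in W(n,T)}\|x(n')-\Phi_{t(n')-t(n)}(x(n))\|\to0.\tag{11}$$

Set $\bar x(t(n))=x(n)$ and interpolate linearly. This is consistent, since $t(n+1)=t(n)$ only when no report arrives. By (10), $x(n+1)-x(n)\to0$. Thus (11) implies (8), and $\bar x$ has the same limit set as $\{x(n)\}$. That set is nonempty, compact and connected because $\bar x$ is bounded and continuous. The limit set theorem finishes the proof. □

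*Remark* 2.1 — Suppose that $\mathcal Q$ is compact in total variation and that $\mu\ll Q$ for each $Q\in\mathcal Q$. Then (Q2) and (Q3) hold. Indeed, if $Q_k(F_k)\to0$ and $\mu(F_k)\ge\epsilon$, a limit point $Q$ has $Q(F_k)\to0$ along a subsequence, contradicting $\mu\ll Q$. For (Q3), take for $\lambda$ a mixture, with positive weights, of a countable dense subset of $\mathcal Q$, and use finite nets.

Theorem 2.1 therefore needs no continuity in the mark in any of the following situations.

1. The marks are i.i.d. with law $P$, and $\mu\ll P$. Nothing further is required of $d\mu/dP$.
2. Given the past, each mark has law $P_x$, where $x$ is the current iterate. The map $x\mapsto P_x$ is continuous in total variation, and $\mu\ll P_x$ for all $x$. Here we use $\mathcal Q=\{P_x:\|x\|\le k\}$ on the event $\{\sup_n\|x(n)\|\le k\}$.
3. An adversary who sees the past chooses the law of each mark, subject to its $\mu$-density lying between two unknown positive constants. The marks need not have limiting frequencies.
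4. The marks are stationary and $\beta$-mixing at any rate, their marginal $P$ satisfies $\mu\ll P$, and $a(n)=O(1/n)$. Take $\mathcal Q=\{P\}$ and the natural filtration of the two-sided process. By the ergodic theorem, the limiting average of $\Delta_{r,g}$ is at most the mixing coefficient $\beta(g)$, which tends to zero.

We next verify the timing condition.

*Lemma* 2.4 — Assume (B3), with $na(n)$ slowly varying. Then (B4) holds on every path for which, for all indices,
$$\frac{\nu(i,j,n)}n\to p_{ij}>0,\qquad a(n)[\nu(i,j,n)-p_{ij}n]\to0,\qquad\frac{\tau_{ki}(n)}n\to0,\qquad a(n)\tau_{ki}(n)\to0.$$

PROOF : Extend $A$ by $A(y)=\int_0^ya(\lfloor u\rfloor)\,du$, and write $p=p_{ij}$. Slow variation gives $a(\lfloor pn/2\rfloor)=O(a(n))$. By monotonicity and the hypotheses,
$$t_{ij}(n)-A(pn)\to0,\qquad t_{ij}(n)-t_{ij}(n-\tau(n))\to0$$
for each of the delays $\tau$. Moreover, uniformly in $n'\ge n$,
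$$A(pn')-A(pn)=\int_n^{n'}p\,a(\lfloor pu\rfloor)\,du=(1+o(1))\,[A(n')-A(n)].$$
The leading term is the same for all channels. Averaging over them gives (B4). □

For the independent events of [5], $\nu(i,j,n)-p_{ij}n=O(n^{2/3})$ almost surely, while slow variation gives $a(n)=O(n^{-3/4})$. Theorem 1.1 thus follows from Theorem 2.1 by taking $\mathcal S$ to be one point.

*Remark* 2.2 — The sequence $a(n)=(2+\sin\log n)/n$, with $a(0)=2$, is nonincreasing and comparable to $1/n$. It has
$$A(n)=2\log n-\cos\log n+\text{const}+o(1),$$
so it satisfies conditions (A1)-(A4) of [5]. Take $d=1$ and two sources, without noise or delays, with
$$h_{11}(x)=1-x,\qquad h_{12}(x)=-1-x,\qquad p_{11}=1,\qquad p_{12}=e^{-\pi}.$$
The iterates are bounded, since eventually $x(n+1)$ is a convex combination of $x(n)$, $1$ and $-1$. The o.d.e. is $\dot x=-2x$.

As $\log n$ passes from $2\pi k$ to $2\pi k+\pi$, the difference $t_{11}-t_{12}$ increases by $4+o(1)$ almost surely, and the sum $t_{11}+t_{12}$ increases by $4\pi+o(1)$. If $x(n)$ tended to zero, it would therefore increase by $4+o(1)$ over these intervals, which is absurd. So the conditions printed in [5] need a supplement. A related one appears in the erratum to [3].

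Boundedness can be checked by the criterion of Borkar and Meyn [4]. The scaling by a running maximum in the next proof is taken from [12].

***Theorem* 2.2** — *In addition to the hypotheses of Theorem 2.1, suppose that for each $y$, $H_{ij}(cy,z)/c\to H^\infty_{ij}(y,z)$ uniformly in $z$ as $c\to\infty$. Define $h^\infty$ from $H^\infty$ as in (2). If the origin is globally asymptotically stable for $\dot x=h^\infty(x)$, then the iterates are almost surely bounded.*

PROOF : Put $R(n)=1+\max_{l\le n}\|x(l)\|$. By (B2), $\sum b_{ij}(l)M_{ij}(l+1)/R(l)$ converges almost surely. Since $R$ is nondecreasing, summation by parts bounds the noise accumulated between $n$ and $n'$ by $o(1)R(n')$. Equation (9), which did not use boundedness, now gives
$$\|x(n')-x(n)\|\le[c\,(t(n')-t(n))+o(1)]\,R(n').$$
Thus $R(n')\le2R(n)$ for large $n$ and $n'\in W(n,1/(4c))$. Iterating gives $R(n')\le c_TR(n)$ on $W(n,T)$. The same estimate gives $\|\hat x^i(n)-x(n)\|=o(R(n))$.

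Suppose that $R(n)\to\infty$. On $W(n,T)$, the sequence $x(\cdot)/R(n)$ is bounded, and its accumulated noise and delay errors vanish. Its drift differs uniformly by $o(1)$ from $H^\infty$, which inherits (B1) and admissibility. The proof of (11) therefore applies to it, with the flow $\Phi^\infty$ of $h^\infty$.

Choose $T$ such that $\|\Phi^\infty_s(y)\|\le1/4$ for $\|y\|\le1$ and $s\ge T$. For each large $n'$ there is an $n$ with $T\le t(n')-t(n)\le T+1$, and hence $\|x(n')\|\le R(n')/2$. This contradicts $R(n')\to\infty$, because $\|x(n')\|=R(n')-1$ infinitely often. □

## 3. Converse Results

The obstructions already appear with $d=1$, one channel that reports at every instant, and $H(x,z)=f(z)-x$, where $f:\mathcal S\to[0,1]$. Let report $r$ reveal $Z(r)$ and a value $Y(r)\in\{0,1\}$ whose conditional mean, given $Z(r)$ and the earlier data, is $f(Z(r))$.

An *algorithm* is any sequence of Borel functions $\psi_n$ of $(Z(r),Y(r))_{r<n}$, with values in $[0,1]$. It may be designed with knowledge of $\mu$ and $\mathcal Q$. It *succeeds* if $\psi_n\to\mu(f)$ in probability.

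With $a(n)=1/(n+1)$ and no delays, (3) reads
$$x(n+1)=x(n)+\frac{w(n)}{n+1}\,[Y(n)-x(n)].\tag{12}$$
These iterates are bounded by (6). So (12), with its output clipped to $[0,1]$, succeeds whenever Theorem 2.1 applies.

Call $\mathcal Q$ *rearrangement-invariant* if $\mu$ is nonatomic, every $Q\in\mathcal Q$ satisfies $Q\ll\mu$, and $\mathcal Q$ is preserved by all invertible $\mu$-preserving maps, defined modulo null sets. Families specified by bounds or moment conditions on $dQ/d\mu$ are of this kind.

***Theorem* 3.1** —

*(a) Some algorithm succeeds for all continuous $f$ and all marks drawn from $\mathcal Q$ if and only if (Q1) holds. For a given stationary ergodic mark process with marginal $P$, the corresponding criterion is (Q1) for $\{P\}$.*

*(b) Let $\mathcal Q$ be compact in total variation or rearrangement-invariant. Some algorithm succeeds for all Borel $f$ and all marks drawn from $\mathcal Q$ if and only if (Q2) and (Q3) hold.*

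*In each case, (12) is such an algorithm whenever one exists.*

PROOF : Sufficiency follows from Theorem 2.1. For necessity, suppose that with positive probability no mark ever falls in a set $F$. On that event, the zero function and any $f$ vanishing outside $F$ produce the same data. If $\mu(f)>0$, no algorithm succeeds for both.

(a) If (Q1) fails at $O$, take independent marks with laws $Q_r\in\mathcal Q$ such that $Q_r(O)\le2^{-r-2}$. They avoid $O$ with probability at least $1/2$. In the stationary case, $P(O)=0$ and the marks avoid $O$ almost surely. In both cases use $f(z)=\operatorname{dist}(z,O^c)$.

(b) Taking i.i.d. marks and $f=1_F$ shows that $\mu\ll Q$ is necessary for each $Q\in\mathcal Q$. Remark 2.1 then settles the compact case.

In the rearrangement-invariant case, identify $(\mathcal S,\mu)$, modulo null sets, with the circle $\mathbb R/\mathbb Z$ under Lebesgue measure. If (Q2) fails, there are $\epsilon>0$, $Q_r\in\mathcal Q$ and sets $F_r$ with $\mu(F_r)=\epsilon$ and $Q_r(F_r)\le2^{-r-2}$. By rearrangement we may take all $F_r$ equal, and the preceding argument applies.

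Now suppose that (Q3) fails, and that $\psi$ succeeds in all the stated instances. There is an $\epsilon\in(0,1)$ for which we can find $Q\in\mathcal Q$ and $F$ with $Q(F)=\epsilon$ and $\mu(F)$ arbitrarily small. We shall choose such pairs $(Q_r,F_r)$ inductively.

Let $V_r\sim Q_r$ and let $U_r$ be uniform, all independently. Put
$$Z(r)=V_r+U_r,\qquad f=1_{\bigcup_r(F_r+U_r)}.\tag{13}$$
Given the $U_r$, the function $f$ is fixed and the marks are drawn from $\mathcal Q$. By dominated convergence, $E\psi_n\to E\mu(f)$.

Start with $n_0=0$. Suppose that the pairs have been chosen for $r<n_k$, and let $f_k$ be the indicator of $\bigcup_{r<n_k}(F_r+U_r)$. Consider an auxiliary experiment in which the first $n_k$ marks are as in (13), the later marks are independent and uniform, and
$$Y(r)=\max\{f_k(Z(r)),B_r\}.$$
Here the $B_r$ are Bernoulli($\epsilon$), independent of each other and of everything else.

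Independent uniform marks arise by randomly rotating a fixed member of $\mathcal Q$. The auxiliary experiment is thus a mixture of permitted instances with function $\max\{f_k,\epsilon\}$, whose integral is at least $\epsilon$. Convergence in probability survives conditioning on the event $\{B_r=0\text{ for all }r<n_k\}$, which has positive probability. We can therefore choose $n_{k+1}>n_k$ so that $E\psi_{n_{k+1}}\ge3\epsilon/4$ in the conditioned experiment. Then choose the next pairs so that
$$\sum_{n_k\le r<n_{k+1}}\mu(F_r)\le\frac{\epsilon\,2^{-k-3}}{n_{k+1}}.$$

Couple the conditioned experiment with (13) by setting $B_r=1_{F_r}(V_r)$ for $r\ge n_k$. This is valid because $Z(r)$ is uniform and independent of $V_r$. The first $n_{k+1}$ observations then agree unless $Z(r)\in F_l+U_l$ for some $r<n_{k+1}$ and some $l\ge n_k$ with $l\ne r$. That event has probability at most
$$n_{k+1}\sum_{l\ge n_k}\mu(F_l)\le\epsilon/4.$$
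Under (13), therefore, $E\psi_{n_{k+1}}\ge\epsilon/2$ for every $k$. But $\mu(f)\le\sum_r\mu(F_r)\le\epsilon/4$, a contradiction. □

Finally, (C3) cannot be extended to all measurable drifts, even under absolute continuity. The strategy of misleading a procedure at successive sample sizes follows Adams and Nobel [1], who ruled out universal density estimation from ergodic data. Here the quantity to be estimated is a single integral.

***Theorem* 3.2** — *Let $\mu$ be nonatomic. No algorithm succeeds for all Borel $f:\mathcal S\to\{0,1\}$ and all stationary ergodic mark processes whose marginal is equivalent to $\mu$.*

PROOF : Identify $(\mathcal S,\mu)$, modulo null sets, with $\{0,1\}^{\mathbb N}$ under fair coin tossing. Suppose that $\psi$ succeeds in all these instances. Divide the digits of a mark into consecutive groups $U^1,V^1,U^2,V^2,\dots$, with lengths $R_1,L_1,R_2,L_2,\dots$ to be chosen.

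*The main experiment.* For each $k$, choose two parameters independently. One is a uniform position $d_k\in\{1,\dots,R_k\}$. The other is a function $\phi_k:\{0,1\}^{L_k}\to\{0,1\}$ with independent Bernoulli($\epsilon_k$) values.

Let the $\theta_k(\cdot)$ be independent stationary symmetric Markov chains on $\{0,1\}$, with switching probabilities $\delta_k\in(0,1/2)$. All digits of all marks are independent fair bits, except that
$$U^k_{d_k}(r)=\theta_k(r)\oplus\phi_k(V^k(r)),$$
where $\oplus$ is addition modulo 2. Put $f=\sup_k\phi_k(V^k)$.

For fixed parameters, the marks have marginal $\mu$. They are a coordinatewise function of a countable product of independent mixing stationary processes, so they are stationary and ergodic. Hence
$$E\psi_n\to E\mu(f)\le\sum_k\epsilon_k.\tag{14}$$

*The $k$th auxiliary experiment.* Generate the groups with index less than $k$ as above. Take a fair bit $\theta$ as a further parameter, and put $U^k_{d_k}(r)=\theta\oplus B_r$, with independent Bernoulli($\epsilon_k$) variables $B_r$. All remaining digits are independent and fair. Use the function
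$$f'=\max\{\phi_1(V^1),\dots,\phi_{k-1}(V^{k-1}),\ U^k_{d_k}\oplus\theta\}.$$
For fixed parameters, the marks are stationary and ergodic, their marginal is equivalent to $\mu$, and $\mu(f')\ge1/2$. Thus $\liminf E\psi_n\ge1/2$ in this experiment. Its law does not depend on $L_k$, on $\delta_k$, or on any constant with index greater than $k$.

*Choice of constants.* Start with $n_0=1$. Given $n_{k-1}$, choose $\epsilon_k>0$ and $R_k$ such that
$$n_{k-1}\epsilon_k+(2^{n_{k-1}}/R_k)^{1/2}\le2^{-k}/10.$$
Next choose $n_k>n_{k-1}$ such that $E\psi_{n_k}\ge2/5$ in the $k$th auxiliary experiment. Then choose $L_k$ and $\delta_k$ such that $n_k^22^{-L_k}+n_k\delta_k\le1/10$.

*Comparison.* Consider the law of the first $n=n_k$ observations, averaged over the parameters. We pass from the main experiment to the $k$th auxiliary one in three steps, bounding the total variation distance at each.

1. Replace $f$ by $\max_{l\le k}\phi_l(V^l)$. This costs at most $n\sum_{l>k}\epsilon_l$.
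2. The pairs of groups $(U^l,V^l)$ with $l>k$ are now independent of one another and of the remaining data. Replace them by fair bits. Given $V^l$, $\phi_l$ and $\theta_l$, the $n\times R_l$ array $U^l$ is a uniform array with a uniformly chosen column overwritten by a fixed word. Its density with respect to the uniform law is $2^n/R_l$ times the number of columns equal to that word. This density has variance at most $2^n/R_l$, so the total cost is at most $\sum_{l>k}(2^n/R_l)^{1/2}$.
3. Except with probability at most $n^22^{-L_k}+n\delta_k$, the words $V^k(r)$, $r<n$, are distinct and $\theta_k$ does not switch. Take $\theta=\theta_k(0)$. Take $B_r=\phi_k(V^k(r))$ at each new word, and a fresh Bernoulli variable otherwise. Outside the exceptional event, the data are those of the auxiliary experiment.

The costs add up to at most $1/5$. Hence $E\psi_{n_k}\ge1/5$ in the main experiment for every $k$. This contradicts (14), since $\sum_k\epsilon_k\le1/10$. □
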